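# GEOMETRY AND SIZE OF FAITHFULLY CONVEX REFORMULATIONS

Claude

*Autonomous unpublished manuscript*

A compact convex set in $\mathbb R^n$ is shown to be an affine image of the feasible set of a faithfully convex program, possibly on an infinite dimensional space, if and only if its faces have finitely many direction spaces. For a polytope, the least number of constraints is characterized through the slack matrix. If every two facets meet, this number is the rectangle covering number, and it becomes the linear extension complexity when the constraints must also be differentiable. In particular, with any number of auxiliary variables, the perfect matching polytope on $n$ nodes can be described by $O(n^4)$ faithfully convex constraints, but requires $2^{\Omega(n)}$ analytic convex ones.

*Key words:* Convex Programming, Faithfully Convex, Directions of Constancy, Regularization, Extended Formulations, Matching Polytope.

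## 1. Introduction

Let $S$ be the feasible set of the convex program

$$
\text{(P)}\qquad f^0(x)\to\min\quad\text{s.t.}\quad f^k(x)\le0,\quad k\in\mathcal P=\{1,\dots,m\},
$$

whose functions are continuous and convex on a locally convex space $X$. A feasible point is *regular* if the Kuhn–Tucker conditions hold there for every objective that it minimizes.

Gould and Tolle asked whether finitely many additional constraints can make a program regular (see [2, 11]). Wolkowicz [19, Section 7] gave two answers in the convex case. The first adds one constraint, which need not be differentiable. The second applies when the constraints are *faithfully convex* in the sense of Rockafellar [14], for example analytic. Their cones of directions of constancy are then subspaces independent of $x$, and an affine substitution produces Slater's condition while removing constraints.

This suggests using the substitution to obtain faithful convexity in the first place. Call (P) a *reformulation of size $m$* of a set $K\subset\mathbb R^n$ if

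$$
K=\pi(S)\quad\text{for a continuous affine map }\pi:X\to\mathbb R^n .
$$

Every convex problem over $K$ then becomes a problem of the form (P). Which sets have a faithfully convex reformulation? How many constraints are needed, and what does differentiability cost?

We answer the first question for compact convex sets (Theorem 4.1). The subspaces of constancy force the faces of $K$ to have finitely many direction spaces, and this turns out to be the only obstruction. The construction uses a nonseparable Banach space. Infinite dimensional spaces cannot be avoided, even for sets in $\mathbb R^3$.

We answer the second question for polytopes, where finite dimensional spaces suffice (Theorems 5.1 and 5.2). Faithful convexity corresponds to a condition on the columns of a matrix, and differentiability to a condition on its rows. When every two facets of $K$ meet, the least sizes are as follows.

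| Convex constraints allowed | Least size |
|---|---|
| faithfully convex | rectangle covering number of the slack matrix |
| differentiable, all feasible points regular | nonnegative rank of the slack matrix |
| differentiable and faithfully convex | nonnegative rank of the slack matrix |

The first and third lines assume no constraint qualification. Size counts constraints only. Thus our lower bounds hold for any degree and any number of variables, while our upper bounds make no claim of computational efficiency.

Yannakakis [20] proved that the nonnegative rank is the least size of a *linear* reformulation, and Gouveia et al. [12] extended his theorem to lifts over a prescribed cone (see the survey [8]). Our passage from multipliers to matrices follows their method. The rectangle covering number is a standard lower bound for linear reformulations; Fiorini et al. [9] characterized it by embeddings of face lattices. Saunderson [16] obtained obstructions, though not a characterization, for lifts over products of cones with short chains of faces.

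Rothvoss [15] proved that linear reformulations of the perfect matching polytope have exponential size. For later linear and semidefinite bounds see [7] and its references. These results fix the type of cone and charge for its dimension. Theorem 6.1 extends Rothvoss's bound, without loss, to all analytic convex constraints and to all regular differentiable ones. It also shows that a small differentiable reformulation has no regular point above almost any vertex.

Section 2 fixes notation, and Section 3 constructs the constraints that we need. Existence is treated in Section 4, size in Section 5, and the matching polytope in Section 6.

## 2. Preliminaries

We allow $X$ to be a closed affine subspace of a real locally convex Hausdorff space, so linear equations are free. The linear part of $\pi$ is denoted by $A$. A point $x$ lies *above* $\pi x$.

*Differentiable* means Gâteaux differentiable. Such a convex function has, at each $x$, exactly one continuous affine minorant that agrees with it at $x$, called its *tangent* at $x$.

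A convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. A strictly convex function composed with an affine map is faithfully convex. A continuous convex function that is analytic on every line is both faithfully convex and differentiable.

Let $\mathcal P^=$ index the constraints that vanish throughout $S$ (see [1]).

**Lemma 2.1** (see [19, Lemma 2.1(e) and Theorem 7.2]). *Let the constraints be faithfully convex.*

(a) *For each $k$ there is a closed subspace $D_k^=$ such that $f^k$ is constant on a segment $[x,y]$ if and only if $y-x\in D_k^=$.*

(b) *Write $D^=_\Omega=\bigcap_{k\in\Omega}D^=_k$, and let $\bar x\in S$. Restricting* (P) *to $\bar x+D^=_{\mathcal P^=}$ and deleting the constraints in $\mathcal P^=$ leaves $S$ unchanged, and the new program satisfies Slater's condition.*

Under Slater's condition every feasible point is regular.

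Faces of a convex set $K$ are nonempty, need not be exposed, and include $K$ itself. Each point of $K$ lies in the relative interior of exactly one face. The *direction space* of a face $F$ is $\operatorname{span}(F-F)$, and $\mathcal L(K)$ is the set of these spaces. The orthogonal projection onto a subspace $L\subset\mathbb R^n$ is $P_L$.

Polytopes have dimension at least one. For each facet $F$ of a polytope $K$, fix an affine function $s_F$ that is nonnegative on $K$ and vanishes, within $K$, exactly on $F$. The *slack matrix* $M=(s_F(v))$ has a row for each facet and a column for each vertex.

The *extension complexity* $\operatorname{xc}(K)$ is the least size of a reformulation with affine constraints. By [20], it equals the nonnegative rank of $M$, that is, the least number of nonnegative matrices of rank one with sum $M$. The *rectangle covering number* $\operatorname{rc}(K)$ is the least number of product sets whose union is the support of $M$.

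Given a reformulation of $K$, a *Kuhn–Tucker vector for $F$* is a vector $\lambda\ge0$ such that

$$
s_F(\pi x)+\sum_{k\in\mathcal P}\lambda_kf^k(x)\ge0\quad\text{for all }x\in X. \tag{2.1}
$$

One exists whenever a regular point lies above $F$, because such a point minimizes $s_F\circ\pi$ over $S$ with value zero.

## 3. A basic lemma

For a nonempty set $V$, put

$$
H(V)=\Big\{x\in\ell_1(V):\sum_vx_v=1\Big\},\qquad \Delta(V)=\{x\in H(V):x\ge0\}.
$$

The unit vectors are denoted by $e_v$. Let $\mathcal T\subset\ell_\infty(V)$ be a set of nonzero, nonnegative functions. A continuous convex function $f$ on $H(V)$ *enforces* $\mathcal T$ if

$$
\Delta(V)\subset\{x:f(x)\le0\}\subset\{x:\tau\cdot x\ge0\text{ for all }\tau\in\mathcal T\}.
$$

We use two conditions on $\mathcal T$.

**(C)** If some member vanishes at both $v$ and $w$, then $\tau(v)=\tau(w)$ for every $\tau\in\mathcal T$.

**(R)** Two members with a common zero are proportional.

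Condition (R) is a form of the compatibility condition $(CW^1)$ for differentiable convex extensions, due to Azagra and Mudarra (see [4]).

**Lemma 3.1.** *Let $\mathcal T$ be nonempty and norm compact.*

(a) *If* (C) *holds, then a faithfully convex function enforces $\mathcal T$.*

*Suppose now that $V$ and $\mathcal T$ are finite and that every member has a zero.*

(b) *If* (R) *holds, then $\mathcal T$ is enforced by a $C^\infty$ convex function that is negative at the barycentre of $\Delta(V)$.*

(c) *If* (C) *and* (R) *hold, then a convex polynomial enforces $\mathcal T$.*

**Proof.** (a) Identify points of $V$ that no member separates, and call the quotient $V'$. Summing over classes is a continuous affine map $H(V)\to H(V')$. It sends $\Delta(V)$ into $\Delta(V')$ and preserves each $\tau\cdot x$. By (C), it therefore suffices to find a strictly convex $f$ when every member has at most one zero.

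Define

$$
p(x)=\max_{\tau\in\mathcal T}(-\tau\cdot x),\qquad
g_j(x)=j\operatorname{dist}(x,\Delta(V))+\frac1j\Big(\sum_vx_v^2-1\Big),
$$

$$
f=\sum_{j\ge1}2^{-j}\max\{p,g_j\}. \tag{3.1}
$$

The series converges uniformly on bounded sets, so $f$ is continuous and convex. Moreover $f\ge p$, and $f\le0$ on $\Delta(V)$. Hence $f$ enforces $\mathcal T$.

Let $x$ be different from every $e_v$. If $x\notin\Delta(V)$, then $g_j(x)\to\infty$. If $x\in\Delta(V)$, it has two positive coordinates, so $p(x)<0$ by compactness, while $g_j(x)\to0$. In either case some $g_j$ exceeds $p$ near $x$. Since $g_j$ is strictly convex, so is $f$ near $x$. Every nondegenerate segment has such a point in its relative interior. Thus $f$ is strictly convex.

(b) Keep one member from each class of proportional members, say $\tau_1,\dots,\tau_q$. No two have a common zero, so there is $\delta>0$ with $\tau_i+\tau_j\ge4\delta$ for $i\ne j$. We use the standard mollified maximum. Let $\xi_1,\dots,\xi_q$ be independent random variables with an even $C^\infty$ density supported in $[-\delta,\delta]$, and put

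$$
f(x)=\mathbb E\max_i(\xi_i-\tau_i\cdot x). \tag{3.2}
$$

This function is convex and $C^\infty$, and $f(x)\ge-\tau_i\cdot x$ for every $i$.

For $x\in\Delta(V)$ let $a=\min_i\tau_i\cdot x$. If $a>\delta$, then $f(x)\le\delta-a<0$. If $a\le\delta$, all the other values $\tau_j\cdot x$ are at least $a+2\delta$. The same index then always attains the maximum in (3.2), and $f(x)=-a$. Since $a>0$ at the barycentre, (b) follows.

Note also that if $\tau_i(v)=0$, then $-\tau_i\cdot x$ is the tangent of $f$ at $e_v$.

(c) After the identification in (a), each member has exactly one zero, and $|V|\ge2$. For each $v$ choose a member $\tau_v$ vanishing at $v$; if there is none, put $\tau_v=\mathbf 1-e_v$. By (R), every member is a positive multiple of some $\tau_v$. It suffices to find a convex polynomial whose tangent at each $e_v$ is $-\tau_v\cdot x$. Indeed, it then vanishes at the vertices of $\Delta(V)$ and dominates these tangents.

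For small $\varepsilon>0$, the function $\tau_v-2\varepsilon(\mathbf 1-e_v)$ is positive except at $v$. Apply (b) to these functions and add $\varepsilon(|x|^2-1)$, where $|\cdot|$ is the Euclidean norm. The added term has tangent $-2\varepsilon(\mathbf 1-e_v)\cdot x$ at $e_v$. We obtain a $C^\infty$ function $g$ on $H(V)$ with the required tangents and with Hessian at least $2\varepsilon I$.

Fix a finite dimensional space $E$ of polynomials on $H(V)$ in which values and gradients at the points $e_v$ can be interpolated uniquely. Approximate $g$ by a polynomial in the $C^2$ norm on $B=\{x\in H(V):|x|\le3\}$, and correct by a small member of $E$. This gives a polynomial $h$ with the required tangents and with Hessian at least $\varepsilon I$ on $B$.

Let $b_r(x)=(|x|^2/4)^r$, and let $h_r\in E$ have the same values and gradients as $b_r$ at the $e_v$. Then $h_r\to0$ in $E$. The polynomial

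$$
f=h+b_r-h_r
$$

has the required tangents, and for large $r$ its Hessian is positive definite on $B$. Outside $B$, the Hessian of $h-h_r$ has norm at most $C|x|^d$, with $C$ and $d$ independent of $r$. The Hessian of $b_r$ is at least $\frac r2(|x|/2)^{2r-2}I$, which dominates this bound throughout $|x|\ge3$ when $r$ is large. Hence $f$ is convex. ∎

## 4. Existence of faithfully convex reformulations

**Theorem 4.1.** *For a nonempty compact convex set $K\subset\mathbb R^n$, the following are equivalent:*

(a) *$K$ has a faithfully convex reformulation.*

(b) *$\mathcal L(K)$ is finite.*

(c) *$K$ has a faithfully convex reformulation with $X=H(K)$ and $\pi x=\sum_{v\in K}x_vv$.*

*Moreover, if such a reformulation has size $m$, then $|\mathcal L(K)|\le2^m$.*

**Proof.** Clearly (c) implies (a). Assume (a), and let $F$ be a face. Let $\Omega$ index the constraints that vanish throughout the convex set $S_F=S\cap\pi^{-1}(F)$. We claim that

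$$
\operatorname{span}(F-F)=A(D^=_\Omega). \tag{4.1}
$$

Lemma 2.1(a) gives $S_F-S_F\subset D^=_\Omega$, and hence one inclusion. By averaging, there is $x\in S_F$ with $f^k(x)<0$ for all $k\notin\Omega$. If $d\in D^=_\Omega$, then $x\pm\varepsilon d\in S$ for small $\varepsilon>0$. The points $\pi x\pm\varepsilon Ad$ lie in $K$, and therefore in the face $F$. This proves (4.1), and with it (b) and the bound $2^m$.

Now assume (b). The case of a point is trivial, so, working in the affine hull, we may suppose that $K$ has interior and $n\ge1$. We shall express every supporting inequality of $K$ as a nonnegative combination of functions drawn from finitely many compact families satisfying (C).

(i) *A finite family of subspaces.* Call $L'$ a *successor* of a subspace $L$ if $L'\ne L$ and $L'$ is a sum of subspaces $N\cap L$ with $N\in\mathcal L(K)$. The empty sum is $\{0\}$. Let $\mathcal A$ consist of $\mathbb R^n$ and all its iterated successors. Each subspace has finitely many successors, all of smaller dimension, so $\mathcal A$ is finite.

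Suppose that some collection of the spaces $N\cap L$ spans a nonzero $L\in\mathcal A$. The maximum of $|P_{N\cap L}u|$ over that collection then has a positive minimum on the unit sphere of $L$. Let $\eta>0$ be the least of these finitely many minima.

A *step* is a triple $(L,u,L')$ in which $L\in\mathcal A$, $u\in L$ is a unit vector, $L'$ is a successor of $L$, and

$$
|P_{N\cap L}u|\ge\eta\quad\text{whenever }N\in\mathcal L(K)\text{ and }N\cap L\not\subset L'. \tag{4.2}
$$

Every pair $(L,u)$ of this kind begins a step. Indeed, take for $L'$ the sum of those $N\cap L$ with $|P_{N\cap L}u|<\eta$; this sum is proper by the choice of $\eta$. For fixed $L$ and $L'$, the vectors $u$ that give a step form a compact set.

(ii) *The function of a step.* For $v\in K$ and $L'\subset L$ put

$$
\sigma_L(u,v)=\max\{u\cdot w:w\in K\cap(v+L)\},\qquad
t_{L,L'}(u,v)=\sigma_L(u,v)-\sigma_{L'}(u,v).
$$

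The function $t_{L,L'}$ is nonnegative and depends on $v$ only through $v+L'$. It is positively homogeneous in $u$, and Lipschitz in $u$ uniformly in $v$. It is unchanged when $u$ is replaced by $P_Lu$, since both terms then decrease by $(u-P_Lu)\cdot v$. We do not need continuity in $v$.

For a step $(L,u,L')$ we claim that

$$
v-v'\in L,\quad t_{L,L'}(u,v)=t_{L,L'}(u,v')=0\quad\Longrightarrow\quad v-v'\in L'. \tag{4.3}
$$

The hypotheses give maximizers $w\in v+L'$ and $w'\in v'+L'$ of $u$ over the same section $K\cap(v+L)$. Their midpoint $z$ is also a maximizer. Let $N$ be the direction space of the face of $K$ that has $z$ in its relative interior. Then $w-w'\in N\cap L$.

If $d\in N\cap L$, the points $z\pm\varepsilon d$ belong to the section for small $\varepsilon$, so $u\cdot d=0$. Hence $N\cap L\subset L'$ by (4.2). This proves (4.3).

(iii) *Chains.* A *chain* is a sequence of steps $(L_i,u_i,L_{i+1})$, $0\le i<r$, with $r\ge1$ and $L_0=\mathbb R^n$. Associate with it the function

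$$
\tau=\sum_{i<r}t_{L_i,L_{i+1}}(u_i,\cdot)\in\ell_\infty(K).
$$

Let $\mathcal T_L$ be the set of these functions for the chains with $L_r=L$. By (i) and (ii), it is a finite union of continuous images of compact sets, and so it is compact.

Each member of $\mathcal T_L$ is constant on every section $K\cap(v+L)$. If a member vanishes at $v$ and $v'$, then all its summands do, and repeated use of (4.3) gives $v-v'\in L$. Thus $\mathcal T_L$ satisfies (C). Its members are nonzero because $L\ne\mathbb R^n$ and $K$ has interior.

For each nonempty $\mathcal T_L$, take a faithfully convex constraint on $H(K)$ that enforces it, by Lemma 3.1(a). Every $e_v$ is feasible, so $K\subset\pi(S)$.

(iv) *The reverse inclusion.* Fix $u\ne0$ and start with $L_0=\mathbb R^n$. As long as $\varepsilon_i=|P_{L_i}u|$ is positive, put $u_i=P_{L_i}u/\varepsilon_i$ and choose a step $(L_i,u_i,L_{i+1})$. The process stops at some $r\le n$, with

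$$
\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_r=0 .
$$

Let $\tau_j\in\mathcal T_{L_j}$ be the function of the first $j$ steps. Since $u\perp L_r$, we have $\sigma_{L_r}(u,v)=u\cdot v$. Telescoping and then summing by parts, we find, for all $v\in K$,

$$
\max_{w\in K}u\cdot w-u\cdot v
=\sum_{i<r}\varepsilon_i\,t_{L_i,L_{i+1}}(u_i,v)
=\sum_{j=1}^r(\varepsilon_{j-1}-\varepsilon_j)\,\tau_j(v). \tag{4.4}
$$

Let $x\in S$, so that $\tau_j\cdot x\ge0$ for all $j$. Multiplying (4.4) by $x_v$ and summing gives $u\cdot\pi x\le\max_{w\in K}u\cdot w$. As $u$ was arbitrary, $\pi x\in K$. ∎

**Example 4.1.** A plane convex body has a faithfully convex reformulation exactly when it has finitely many edges. A solid circular cone of finite height has none, since its generators have infinitely many directions.

**Example 4.2.** Infinite dimensional spaces are needed in Theorem 4.1. Let

$$
K=\Big\{(a,b,c): |c|\le1,\ \frac{a^2}{2-c^2}\le b\le1-a^2-c^2\Big\}.
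$$

The upper bound on $b$ is strictly concave. The lower bound is convex for $|c|<\sqrt2$, and it is affine only on segments where $a=0$. So every boundary segment lies in $\{(0,0)\}\times[-1,1]$, and $|\mathcal L(K)|=3$. The extreme points $(a,a^2/2,0)$, for small $a\ne0$, converge to the origin, which is not extreme.

However, a faithfully convex reformulation with $\dim X<\infty$ forces the set of extreme points to be closed. This is related to the local nonconicality of Akemann et al. [3]; we give a direct proof.

Let extreme points $v_j$ converge to $v$, and suppose that $v\pm d\in K$ with $d\ne0$. Let $\Omega$ index the constraints that vanish at all feasible points above $v$. Choose such a point $z$ at which the other constraints are negative. Put

$$
Q=\{x:f^k(x)\le0,\ k\in\Omega\},\qquad W=D^=_\Omega\cap\ker A .
$$

If $y\in Q$ and $\pi y=v$, then an initial part of $[z,y]$ is feasible and lies above $v$. Hence $y-z\in W$.

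Since $Q+W=Q$, there are points $z_j\in Q\cap(z+W^\perp)$ above $v_j$. They converge to $z$. Otherwise the points of $[z,z_j]$ at some fixed positive distance from $z$ would accumulate at a point $y$ as above, with $0\ne y-z\in W^\perp$.

Finally, take $z^\pm\in S$ above $v\pm d$. Their midpoint lies above $v$, so the constraints in $\Omega$ vanish on $[z^-,z^+]$. Thus $z^+-z^-\in D^=_\Omega$. For large $j$ and small $\varepsilon>0$, both points $z_j\pm\varepsilon(z^+-z^-)$ are feasible. This contradicts the extremality of $v_j$.

We leave open the characterization of the sets obtainable with $\dim X<\infty$.

## 5. The number of constraints

Let $K$ be a polytope with vertex set $V$. Define $m_f(K)$, $m_d(K)$ and $m_{fd}(K)$ as the least size of a reformulation whose constraints are, respectively:

- faithfully convex;
- differentiable, with every feasible point regular;
- faithfully convex and differentiable.

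Regularity is essential in the second definition, since the single differentiable constraint $\operatorname{dist}^2(x,K)\le0$ describes $K$.

A nonnegative matrix has property (C) or (R) if its set of nonzero rows does. Thus (C) says that two columns which vanish in the same nonzero row are equal.

**Lemma 5.1.** *Given a reformulation of $K$ of size $m$, let $M'$ consist of the rows of $M$ whose facets have Kuhn–Tucker vectors. Then $M'=T_1+\dots+T_m$ with $T_k\ge0$, where $T_k$ has* (C) *if $f^k$ is faithfully convex, and has* (R) *if $f^k$ is differentiable.*

**Proof.** Let $\lambda^F$ be a Kuhn–Tucker vector for $F$. The left side of (2.1) attains its minimum, zero, at any feasible point above $F$. The sum rule for subdifferentials at such a point gives continuous affine functions $\ell^{k,F}\le f^k$ with

$$
s_F\circ\pi=-\sum_k\lambda^F_k\,\ell^{k,F}. \tag{5.1}
$$

Choose $z_v\in S$ above each vertex $v$, and put

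$$
T_k(F,v)=-\lambda_k^F\,\ell^{k,F}(z_v)\ge0 .
$$

By (5.1) these matrices sum to $M'$.

Let $f^k$ be faithfully convex, and let a nonzero row $F$ of $T_k$ vanish at distinct vertices $v$ and $w$. On $[z_v,z_w]$ we have $0=\ell^{k,F}\le f^k\le0$. So $f^k$ vanishes on the line through these points. Every $\ell^{k,G}$ is bounded above on that line, and hence constant there. The columns $v$ and $w$ are therefore equal.

Let $f^k$ be differentiable, and let nonzero rows $F$ and $G$ of $T_k$ vanish at $v$. Then $f^k(z_v)=0$, and both $\ell^{k,F}$ and $\ell^{k,G}$ are the tangent of $f^k$ at $z_v$. The two rows are therefore proportional. ∎

**Theorem 5.1.** *The numbers $m_f(K)$, $m_d(K)$ and $m_{fd}(K)$ equal the least number of terms in a decomposition of $M$ as a sum of nonnegative matrices having, respectively, property* (C)*, property* (R)*, and both properties.*

*All three minima are attained with $X=H(V)$. The second is attained by $C^\infty$ constraints satisfying Slater's condition, and the third by convex polynomials.*

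**Proof.** In the second case every facet has a Kuhn–Tucker vector. In the other two cases Lemma 2.1(b) arranges this, without increasing the size or losing either property of the constraints. Lemma 5.1 then gives the decomposition.

Conversely, let $M=\sum_kT_k$, and discard any zero terms. Each row of $T_k$ has a zero, since $T_k\le M$. Use the appropriate part of Lemma 3.1 to obtain a function $f^k$ on $H(V)$ that enforces the nonzero rows of $T_k$. Put $\pi x=\sum_vx_vv$.

Since $\Delta(V)\subset S$, we have $K\subset\pi(S)$. If $x\in S$, then $\pi x\in\operatorname{aff}K$ and

$$
s_F(\pi x)=\sum_kT_k(F,\cdot)\cdot x\ge0
$$

for every facet $F$. Hence $\pi x\in K$. In the second case the barycentre of $\Delta(V)$ is a Slater point. ∎

Let $\alpha$ be the largest number of pairwise disjoint facets of $K$. Let $\beta$ be the least positive integer with $\binom{\beta}{\lceil\beta/2\rceil}\ge\alpha$. Since $\binom{2j}{j}\ge2^j$, we have

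$$
\beta\le\max\{1,\,2\lceil\log_2\alpha\rceil\}. \tag{5.2}
$$

**Theorem 5.2.** *For every polytope $K$:*

(a) $m_f\le\operatorname{rc}\le\beta\min\{m_f,m_d\}$.

(b) $m_d\le m_{fd}\le\operatorname{xc}\le\alpha\, m_d$.

(c) $m_{fd}\le\beta\, m_d$.

**Proof.** We use Theorem 5.1 throughout. Let $0\le T\le M$ have (C) or (R). In either case the zero sets of two nonzero rows are equal or disjoint. Call the distinct ones $Z_1,\dots,Z_q$. Each contains the vertex set of a facet, so $q\le\alpha$.

As in the covering argument of de Caen et al. [5], choose distinct sets $I_1,\dots,I_q\subset\{1,\dots,\beta\}$ of size $\lceil\beta/2\rceil$. None contains another. Hence, for $v\notin Z_i$, we can choose $j(i,v)\in I_i$ so that

$$
v\in Z_{i'}\quad\Longrightarrow\quad j(i,v)\notin I_{i'}. \tag{5.3}
$$

(a) For each $j\le\beta$, form a rectangle from the rows whose zero set is a $Z_i$ with $j\in I_i$, and the columns outside all these sets $Z_i$. It lies in the support of $T$. By (5.3), these $\beta$ rectangles cover that support. This proves the second inequality.

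Conversely, take a covering of the support of $M$ by rectangles, and divide each entry equally among the rectangles containing it. Each resulting matrix is positive exactly on a rectangle. Its nonzero rows vanish only in zero columns, so it has (C).

(b) The first inequality is immediate. A nonnegative matrix of rank one has both (C) and (R), which gives the second. If $T$ has (R), it is a sum of $q\le\alpha$ nonnegative matrices of rank one, which gives the third.

(c) Let $T$ have (R). Its rows with zero set $Z_i$ are positive multiples of one vector $\tau_i$. Split this vector as $\sum_j\tau_i^j$, where

$$
\tau_i^j(v)=
\begin{cases}
0&\text{if }j\notin I_i\text{ or }v\in Z_i,\\
\tau_i(v)-(|I_i|-1)\varepsilon&\text{if }v\notin Z_i\text{ and }j=j(i,v),\\
\varepsilon&\text{otherwise.}
\end{cases}
$$

For small $\varepsilon>0$ and $j\in I_i$, the vector $\tau_i^j$ is nonnegative with zero set exactly $Z_i$. Splitting the rows accordingly writes $T$ as a sum of $\beta$ matrices with (R).

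These matrices also have (C). Indeed, let $j\in I_{i'}$. On $Z_{i'}$ the vector $\tau_i^j$ is zero if $i=i'$ or $j\notin I_i$. Otherwise it equals $\varepsilon$ there, by (5.3). So the columns of the $j$th matrix indexed by $Z_{i'}$ are equal. ∎

**Corollary 5.1.** *If every two facets of $K$ meet, then*

$$
m_f(K)=\operatorname{rc}(K),\qquad m_d(K)=m_{fd}(K)=\operatorname{xc}(K).
$$

*For an arbitrary polytope, $m_f\le\operatorname{rc}\le2m_f(m_f+1)$.*

**Proof.** In the first case $\alpha=\beta=1$. In general, at most two facets share a direction space, so $\alpha\le2^{m_f+1}$ by Theorem 4.1. Now apply (5.2). ∎

**Remark 5.1.** The bound $\operatorname{xc}\le\alpha m_d$ has a direct meaning. Let $K$ have interior, and take a differentiable reformulation in which every feasible point is regular. If $\lambda^F_k>0$, then (5.1) shows that $\ell^{k,F}$ vanishes at every feasible point above $F$, so it is the tangent of $f^k$ at all of them. This is the constancy of gradients used in [19, Corollary 6.1] and by Mangasarian [13].

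Facets that meet thus give the same tangent, and each constraint has at most $\alpha$ such tangents. By (5.1), replacing the constraints by these tangents leaves $\pi(S)$ unchanged. When every two facets meet, one linearization per constraint is exact.

**Example 5.1.** The hypothesis on facets cannot be omitted. Colour the edges of an $N$-gon with three colours so that adjacent edges differ. The rows of each colour form a matrix with (R), so $m_d\le3$. Theorems 4.1 and 5.2 give

$$
\log_2N-1\le m_f\le m_{fd}\le6\lceil\log_2N\rceil .
$$

Thus every $N$-gon is a projection of a set defined by $O(\log N)$ convex polynomial inequalities, and this order is optimal. In particular, the factor $\beta$ in Theorem 5.2(c) has the right order. A generic $N$-gon, on the other hand, has $\operatorname{xc}\ge\sqrt{2N}$ [10].

## 6. The cost of regularization

Let $K_n$ be the convex hull of the incidence vectors of the perfect matchings of the complete graph on $n$ nodes, with $n\ge6$ even. By Edmonds [6], each facet is given by one of the inequalities

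$$
y_e\ge0,\qquad \sum_{e\in\delta(U)}y_e\ge1\quad(|U|\text{ odd},\ 3\le|U|\le n-3), \tag{6.1}
$$

where $\delta(U)$ is the set of edges leaving $U$. We use two further published results. First, $\operatorname{xc}(K_n)\ge2^{cn}$ for an absolute constant $c>0$ [15]. Second, for each vertex $v$, the cone $v+\operatorname{cone}(K_n-v)$ has a linear reformulation of size $O(n^3)$ ([17]; see also [18, Corollary 8]).

Call a vertex *well behaved* in a reformulation if every facet through it has a Kuhn–Tucker vector. This holds whenever some regular point lies above it.

**Theorem 6.1.** (a) *$K_n$ has a faithfully convex reformulation of size $O(n^4)$.*

(b) *We have $m_d(K_n)=m_{fd}(K_n)=\operatorname{xc}(K_n)\ge2^{cn}$. In particular, every reformulation by analytic convex constraints has size at least $2^{cn}$.*

(c) *In any differentiable reformulation of size $m$, the proportion of well behaved vertices is at most $mn\,2^{-cn}$.*

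(d) *Any one prescribed vertex is well behaved in some differentiable reformulation of size $O(n^3)$.*

**Proof.** (a) We use the covering of Yannakakis [20]. The inequality for $U$ has positive slack exactly when the matching contains two edges of $\delta(U)$. So one rectangle for each pair of edges, and one for each row $y_e\ge0$, cover the support of $M$. Now apply Theorem 5.2(a).

(b) By Corollary 5.1, it suffices to show that any two inequalities in (6.1) are tight at a common perfect matching.

Two odd sets $U$ and $U'$ divide the nodes into four cells, exactly two of which are odd. These are either $U\cap U'$ and the complement of $U\cup U'$, or $U\setminus U'$ and $U'\setminus U$. Join the two odd cells by one edge, and match the remaining nodes within their cells. This matching leaves each of $U$ and $U'$ exactly once.

Next consider $U$ and an edge $e$. The matchings tight for $U$ form a nonempty family that is invariant under the permutations preserving $U$. If all of them contained $e$, they would contain its whole orbit. That orbit includes two adjacent edges, which is impossible.

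Finally, each edge lies in a proportion $1/(n-1)<1/2$ of the perfect matchings. So some matching avoids any two given edges.

(c) Let $\theta>0$ be the proportion in question, and let $\mathcal G$ be the set of facets with Kuhn–Tucker vectors. By Lemma 5.1, the corresponding rows of $M$ form a sum of $m$ matrices with (R). Since every two facets meet, each of these matrices has rank at most one. Hence the rows in $\mathcal G$ have nonnegative rank at most $m$, and so do their images under any permutation of the nodes.

These permutations act transitively on the vertices of $K_n$. A uniformly random permutation therefore sends a given vertex of a facet $F$ to a well behaved vertex with probability $\theta$. So it sends $F$ into $\mathcal G$ with probability at least $\theta$.

Take $t=\lceil n\ln2/\theta\rceil\le n/\theta$ independent permutations. The probability that none sends $F$ into $\mathcal G$ is at most $e^{-\theta t}\le2^{-n}$. There are fewer than $2^n$ facets, so some $t$ images of $\mathcal G$ cover them all. Consequently

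$$
2^{cn}\le\operatorname{xc}(K_n)\le tm\le mn/\theta .
$$

(d) Take a linear reformulation of $v+\operatorname{cone}(K_n-v)$ of size $O(n^3)$, and add the differentiable constraint $\operatorname{dist}^2(\pi x,K_n)\le0$. The image of the feasible set is now $K_n$. For a facet $F$ through $v$, the linear constraints alone imply $s_F(\pi x)\ge0$. Farkas' lemma gives (2.1). ∎

**Remark 6.1.** Consider the program with the single constraint $\operatorname{dist}^2(y,K_n)\le0$. The nondifferentiable constraint $\operatorname{dist}(y,K_n)\le0$ regularizes it at every feasible point. By (b), doing the same with differentiable convex constraints takes at least $2^{cn}-1$ of them, even if new variables are allowed.

For differentiable constraints, a feasible point fails to be regular exactly when some constraint is "badly behaved" there [19, Theorem 6.1]. By (c), in a differentiable reformulation of polynomial size this happens at every feasible point above all but an exponentially small proportion of the perfect matchings.
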